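# Extended sums of admissible monotone operators in general Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Revalski and Théra proved that, in any Banach space, the extended sum of the subdifferentials of two proper lower semicontinuous convex functions which are finite at a common point is the subdifferential of their sum. We generalize this theorem to maximal monotone operators which are *admissible* at a common point. Admissibility is a condition on the enlargements of each operator separately, and it does not require interior points. In an arbitrary Banach space, the extended sum of finitely many such operators is maximal monotone of type (D) and is again admissible. Compositions with bounded linear maps are allowed. Conversely, admissibility at a point is characterized by the maximality and type (D) of such sums with subdifferentials, tested on a convex set determined by the operator and the point.

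Key words: monotone operators, enlargements, extended sum, operators of type (D), nonreflexive spaces

2020 AMS Subject Classification: 47H05, 49J35, 52A41

## 1 Introduction

Maximal monotonicity may be lost under pointwise addition. The classical remedy is a qualification condition on the domains. It works in reflexive spaces [Ro2] and, for operators of type (D), in all Banach spaces [VZ]. According to the recent preprints [Y, Bo], it does not work for arbitrary maximal monotone operators in nonreflexive spaces. Another remedy is to change the operation. Revalski and Théra [RT] used the enlargements $A^\varepsilon$, $B^\varepsilon$ to define the extended sum
$$(A\underset{ext}{+}B)x=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}^{\,w^*}.$$
Their main result, [RT, Theorem 4.4], builds on a formula of Hiriart-Urruty and Phelps [HUPh]. It says that $\partial f\underset{ext}{+}\partial g=\partial(f+g)$ in every Banach space, as soon as the proper lower semicontinuous convex functions $f$ and $g$ are finite at a common point.

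García, Lassonde and Revalski [GLR] later showed that the extended sum of maximal monotone operators is always monotone, and studied the companion notion of extended composition. In reflexive spaces the extended sum is contained in the variational sum [Ga]. The latter has been defined, and shown to be representable, for operators of type (D) in any Banach space [BGM]. The maximality results for the extended sum known to us in a general Banach space either concern subdifferentials or assume that the pointwise sum, or a closure of it, is already maximal.

Here we determine which operators can take the place of subdifferentials, with no assumption on the space. We define admissibility at a point by two conditions on the enlargements: a kind of pseudomonotonicity, and the approximate solvability of variational inequalities on certain countably convex sets. Subdifferentials are admissible wherever the function is finite. Further examples are nonpotential operators defined on a reflexive energy space, and operators of type (D) at the interior points of their domains. Theorem 4.2 states that operators which are admissible at a common point have a maximal monotone extended sum of type (D). It allows any finite number of terms, each composed with a bounded linear map, and it contains the theorem of Revalski and Théra (Corollary 4.3). Weak compactness is not available in the proof. In its place we refine a family of convex sets once for each operator, using a Baire category argument at each stage.

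Theorem 4.5 gives the converse. A weak form of admissibility characterizes the operators which can replace *one* of the two subdifferentials, and admissibility characterizes those which keep this property after composition. These characterizations concern maximality together with type (D), and they use test functions whose domains meet a convex set $\Omega_A(p)$ containing the base point $p$. We make no claim of necessity for maximality alone, or for tests at $p$ alone.

Section 2 collects the tools from convex analysis. Admissible operators are introduced, with examples, in Section 3. The sum theorem and its converse occupy Section 4, which ends with an example showing that the solvability condition cannot be replaced by type (D).

## 2 Preliminary facts

All Banach spaces are real. We write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$, and $\iota_C$ for the indicator function of a set $C$. Let $A:X\rightrightarrows X^*$ be maximal monotone. For $\varepsilon\ge0$ its enlargement is
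$$A^\varepsilon x=\{u\in X^*:\langle y-x,y^*-u\rangle\ge-\varepsilon\ \text{ for all }(y,y^*)\in\mathrm{Gr}(A)\},$$
and its Fitzpatrick function is
$$F_A(x,u)=\sup\{\langle x,y^*\rangle+\langle y,u\rangle-\langle y,y^*\rangle:(y,y^*)\in\mathrm{Gr}(A)\}.$$
Thus $u\in A^\varepsilon x$ if and only if $F_A(x,u)\le\langle x,u\rangle+\varepsilon$. The function $F_A$ is $\|\cdot\|\times w^*$-lower semicontinuous. By [F], it is the smallest lower semicontinuous convex function which majorizes the pairing and agrees with it on $\mathrm{Gr}(A)$.

The operator $A$ is *of type (D)* [Go1] if each pair in $X^{**}\times X^*$ monotonically related to $\mathrm{Gr}(A)$ is the $w^*\times\|\cdot\|$-limit of a bounded net in $\mathrm{Gr}(A)$. We shall use the following criterion.

**Theorem 2.1** (Marques Alves and Svaiter [MS1, Theorem 4.2], [MS2, Theorem 4.4]) *Let $h\in\Gamma(X\times X^*)$ satisfy $h(x,x^*)\ge\langle x,x^*\rangle$ on $X\times X^*$ and*
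$$h^*(z^*,z^{**})\ge\langle z^*,z^{**}\rangle\quad\text{on }X^*\times X^{**}.\tag{2.1}$$
*Then $\{(x,x^*):h(x,x^*)=\langle x,x^*\rangle\}$ is the graph of a maximal monotone operator of type (D). Every such operator arises in this way.*

**Remark 2.2** If $T$ is maximal monotone of type (D) and has bounded domain, then $0$ lies in the norm closure of its range. Indeed, for $(x,x^*)\in\mathrm{Gr}(T)$, monotonicity gives $0\in T^\varepsilon x$ whenever $\varepsilon>\|x^*\|\operatorname{diam}\mathrm{Dom}(T)$. By [RT, Theorem 3.7], for every $\lambda>0$ there is then a pair $(y^{**},y^*)$ monotonically related to $\mathrm{Gr}(T)$ with $\|y^*\|\le\varepsilon/\lambda$. The definition of type (D) puts $y^*$ in the closure of the range.

Let $\Delta=\{t\in\ell^1:t\ge0,\ \sum t_l=1\}$. A set $C\subset X$ is *$\sigma$-convex* if it is bounded and $\sum t_lx_l\in C$ for all $t\in\Delta$ and all sequences $(x_l)$ in $C$. These are the CS-compact sets of [J]. Bounded closed convex sets are $\sigma$-convex, and the class is stable under intersections and bounded linear images.

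For functions which may take the value $+\infty$, concavity means the usual inequality for convex combinations with positive weights. The next lemma is a version of the alternative theorem of [FGH].

**Lemma 2.3** *Let $Q,Z$ be nonempty convex sets, let $\delta>0$, and let $\kappa:Q\times Z\to\mathbf R\cup\{+\infty\}$ be concave in the first variable. Suppose that each $\kappa(x,\cdot)$ is convex and $-\infty<\inf_Z\kappa(x,\cdot)<-2\delta$. Then the sets $\{z\in Z:\kappa(x,z)\le-\delta\}$, $x\in Q$, have the finite intersection property.*

**Proof:** Take $x_1,\dots,x_m\in Q$ and put $f_l=\kappa(x_l,\cdot)$ and $Z_0=\bigcap\mathrm{dom}f_l$. Concavity at the barycenter of the $x_l$ shows that $Z_0\neq\emptyset$. Suppose that no $z$ satisfies $f_l(z)\le-\delta$ for all $l$. Separate $(-\delta,\dots,-\delta)$ from the convex set $\{(f_l(z))_l:z\in Z_0\}+\mathbf R^m_+$. This gives $t_l\ge0$ with $\sum t_l=1$ and $\sum t_lf_l\ge-\delta$ on $Z_0$.

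The $f_l$ are bounded below. So for small $\eta>0$ the positive weights $t_l'=(1-\eta)t_l+\eta/m$ satisfy $\sum t'_lf_l\ge-2\delta$ on $Z_0$, and hence on $Z$. By concavity $\kappa(\sum t_l'x_l,\cdot)\ge-2\delta$, contrary to the hypothesis. ■

By a *saddle function* on a nonempty convex set $Q\subset X$ we mean a function $K:Q\times X\to\mathbf R\cup\{+\infty\}$, concave in the first variable, with $K(x,\cdot)\in\Gamma(X)$ for each $x\in Q$. It defines a proper convex function
$$h_K(x,x^*)=\sup_{z\in X}\{\langle z,x^*\rangle-K(x,z)\}\ \text{ if }x\in Q,\qquad h_K(x,x^*)=+\infty\ \text{ otherwise}.$$

**Lemma 2.4** *Suppose that $h_K$ does not satisfy (2.1). Then there are $\delta>0$ and a continuous convex function $j:X\to\mathbf R$, bounded on bounded sets, such that the sets*
$$W(x)=\{z\in X:K(x,z)+j(z)-j(x)\le-\delta\},\qquad x\in Q,$$
*are bounded, closed and convex and have the finite intersection property.*

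**Proof:** Let $h_K^*(z^*,z^{**})=\langle z^*,z^{**}\rangle-3\delta$ with $\delta>0$. Put $R=\|z^{**}\|$ and
$$j(z)=\big(\max\{\|z\|-R,0\}\big)^2-\langle z,z^*\rangle,\qquad\kappa(x,z)=K(x,z)+j(z)-j(x).$$
Since $K(x,\cdot)$ has a continuous affine minorant, $\kappa(x,\cdot)$ is bounded below and has bounded sublevel sets.

Assume that $\kappa(x,\cdot)\ge-2\delta$ for some $x\in Q$. Fenchel duality gives $x^*$ with $h_K(x,x^*)+j^*(-x^*)+j(x)\le2\delta$. Moreover $j(x)\ge-\langle x,z^*\rangle$ and $j^*(-x^*)\ge R\|z^*-x^*\|\ge\langle z^*-x^*,z^{**}\rangle$. Hence
$$h_K^*(z^*,z^{**})\ge\langle x,z^*\rangle+\langle x^*,z^{**}\rangle-h_K(x,x^*)\ge\langle z^*,z^{**}\rangle-2\delta,$$
which is false. So Lemma 2.3 applies to $\kappa$. ■

## 3 Admissible monotone operators

Let $A:X\rightrightarrows X^*$ be maximal monotone and let $Q_A=\bigcup_{\varepsilon\geq0}\mathrm{Dom}(A^\varepsilon)$. The idea of describing $A$ by a saddle function is due to Krauss [Kr]. We use the partial conjugate of $F_A$:
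$$K_A(x,z)=\sup_{u\in X^*}\{\langle z,u\rangle-F_A(x,u)\}=\sup\{\langle z-x,u\rangle-\varepsilon:\varepsilon\ge0,\ u\in A^\varepsilon x\}.$$
For $x\notin Q_A$ we have $K_A(x,\cdot)\equiv-\infty$. Always $K_A(x,x)\le0$, with equality if and only if $A^\varepsilon x\ne\emptyset$ for all $\varepsilon>0$. By the convexity of $F_A$, the set $Q_A$ is convex and $K_A$ is a saddle function on it. For $f\in\Gamma(X)$, the inequality $F_{\partial f}(x,u)\le f(x)+f^*(u)$ gives
$$K_{\partial f}(x,z)\ge f(z)-f(x),\qquad x\in\mathrm{dom}f,\ z\in X.\tag{3.1}$$

We call $(x_k,u_k)$ an *approximating sequence at $x$* if $x_k\to x$ in norm and $u_k\in A^{\varepsilon_k}x_k$ with $\varepsilon_k\to0$. The $u_k$ may be unbounded. The following estimates come from the computation behind the transportation formula for enlargements (cf. [BuSv]).

**Lemma 3.1** *Let $z\in X$.*

(i) *If $u\in A^\varepsilon x$ and $0<t<1$, then $K_A(z,z+t(x-z))\le t\langle x-z,u\rangle+t\varepsilon/(1-t)$.*

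(ii) *If $(x_k,u_k)$ is an approximating sequence at $x$, then $K_A(z,x)\le\liminf\langle x_k-z,u_k\rangle$.*

**Proof:** Let $w\in A^\eta z$. The function $F_A$ is convex and majorizes the pairing at $(1-t)(z,w)+t(x,u)$. Therefore
$$0\le(1-t)\eta+t\varepsilon+t(1-t)\langle x-z,u-w\rangle.$$
Thus $t\langle x-z,w\rangle-\eta\le t\langle x-z,u\rangle+t\varepsilon/(1-t)$, and (i) follows by taking the supremum over $(\eta,w)$. For (ii), apply (i) to $(x_k,u_k)$ and use the lower semicontinuity of $K_A(z,\cdot)$, first as $k\to\infty$ and then as $t\uparrow1$. ■

Fix $p\in X$. A set $C$ is *$p$-moderate* if $C\subset p+\theta(B-p)$ for some $\theta\in(0,1)$ and some bounded set $B$ on which $K_A(p,\cdot)$ is bounded above. The union of these sets is the convex set
$$\Omega_A(p)=\{p+\theta(z-p):0<\theta<1,\ K_A(p,z)<+\infty\},$$
which contains $p$. When $A=\partial f$ and $p\in\mathrm{dom}f$, (3.1) and Lemma 3.1(i) show that $\Omega_A(p)=\bigcup_{0<\theta<1}\big(p+\theta(\mathrm{dom}f-p)\big)$.

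**Definition 3.2** A maximal monotone operator $A$ is *admissible at $p$* if it has the following two properties.

**(P)** If $(x_k,u_k)$ is an approximating sequence at a point $x$, with $\sup_k\langle x_k-p,u_k\rangle<\infty$ and $\limsup\langle x_k-x,u_k\rangle\le0$, then
$$\limsup\langle z-x_k,u_k\rangle\le K_A(x,z)\quad\text{for every }z\in X.$$

**(S)** For every nonempty $p$-moderate $\sigma$-convex set $C$ and every $\varepsilon>0$, there is $x\in C$ such that, for each $z\in C$, some $u\in A^\varepsilon x$ satisfies $\langle z-x,u\rangle\ge-\varepsilon$.

It is *weakly admissible at $p$* if (P) holds and (S) holds for those sets $C$ which are also closed.

Condition (P) is modelled on the pseudomonotonicity of Brezis [Br]. Applying it to subsequences, with $z=x$, we obtain for every approximating sequence at $x$
$$\sup_k\langle x_k-p,u_k\rangle<\infty\ \Longrightarrow\ \liminf\langle x_k-x,u_k\rangle\ge0.\tag{3.2}$$
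Condition (S) for singletons gives $\Omega_A(p)\subset Q_A$.

**Proposition 3.3** *If $A$ is admissible, or weakly admissible, at $p$, then it has the same property at each $q\in\Omega_A(p)$.*

**Proof:** We may assume $p=0$. Write $q=\theta y$ with $0<\theta<1$ and $K_A(0,y)<\infty$. Choose $\rho\in(\theta,1)$ and put $q'=q/\rho\in\Omega_A(0)$. Both $0$ and $q'$ belong to $Q_A$, so
$$K_A(q,\cdot)\ge(1-\rho)K_A(0,\cdot)+\rho K_A(q',\cdot),$$
and the last term is bounded below on bounded sets. Hence, if $K_A(q,\cdot)$ is bounded above on a bounded set $B$, then $K_A(0,\cdot)$ is bounded above on $B'=\mathrm{co}(B\cup\{y\})$. For $0<\tau<1$ we have $q+\tau(B-q)\subset((1-\tau)\theta+\tau)B'$. So $q$-moderate sets are $0$-moderate, which settles (S).

For an approximating sequence,
$$\langle x_k-q,u_k\rangle=(1-\rho)\langle x_k,u_k\rangle+\rho\langle x_k-q',u_k\rangle,$$
and the last term is bounded below by Lemma 3.1(ii). An upper bound on the left side therefore gives one on $\langle x_k,u_k\rangle$, which settles (P). ■

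We turn to examples. A *form* with domain $D$ is a saddle function $\Phi$ on $D$ such that $\mathrm{dom}\,\Phi(x,\cdot)=D$ and $\Phi(x,z)=-\Phi(z,x)$ for all $x,z\in D$. Put $A_\Phi x=\partial\Phi(x,\cdot)(x)$ for $x\in D$, and $A_\Phi x=\emptyset$ otherwise. We say that $\Phi$ is *solvable* on $C\subset D$ if $\sup_{x\in C}\inf_{z\in C}\Phi(x,z)\ge0$.

A form is solvable on every nonempty weakly compact convex subset of $D$. Otherwise Lemma 2.3 and compactness would produce a point with $\Phi(x,x)<0$.

**Proposition 3.4** *Let $\Phi$ be a form with domain $D$. Suppose that it is solvable on each nonempty $\sigma$-convex set on which some $\Phi(q,\cdot)$, $q\in D$, is bounded above. Then $A_\Phi$ is maximal monotone of type (D) and admissible at every point of $D$, and $K_{A_\Phi}\ge\Phi$ on $D\times X$. If solvability is assumed only for closed sets of this kind, the same holds with "weakly admissible".*

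**Proof:** By skew symmetry, $h_\Phi(x,u)=\sup_{z\in D}\{\langle z,u\rangle+\Phi(z,x)\}$ on all of $X\times X^*$. So $h_\Phi$ is lower semicontinuous. It majorizes the pairing, with equality exactly on $\mathrm{Gr}(A_\Phi)$.

Suppose that (2.1) fails, and take $\delta,j,W(x)$ from Lemma 2.4. Fix $q\in D$. Let $\mathcal F$ consist of the finite intersections of the sets $W(q)\cap W(x)$, and let $\alpha=\sup_{W\in\mathcal F}\inf_Wj\in\mathbf R$. Choose $W_1\in\mathcal F$ with $\inf_{W_1}j\ge\alpha-\delta/4$. The bounded closed convex set $C=\{z\in W_1:j(z)\le\alpha+\delta/4\}$ meets every $W(x)$, and $\Phi(q,\cdot)$ is bounded above on it. Choose $x\in C$ with $\Phi(x,\cdot)\ge-\delta/4$ on $C$. For $z\in C\cap W(x)$ we obtain
$$-\delta\ge\Phi(x,z)+j(z)-j(x)\ge-3\delta/4,$$
which is absurd. By Theorem 2.1, $A=A_\Phi$ is maximal monotone of type (D). Since $F_A\le h_\Phi$, we get $K_A\ge\Phi$.

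Let $p\in D$ and let $(x_k,u_k)$ be as in (P). Lemma 3.1(ii) gives $\Phi(p,x)\le K_A(p,x)<\infty$, so $x\in D$. For $z\in D$ the same lemma gives
$$\limsup\langle z-x_k,u_k\rangle\le-K_A(z,x)\le-\Phi(z,x)=\Phi(x,z)\le K_A(x,z).$$
For $z\notin D$ we have $K_A(x,z)=+\infty$. Thus (P) holds.

Let $C$ and $\varepsilon$ be as in (S). The function $\Phi(p,\cdot)\le K_A(p,\cdot)$ is bounded above on $C$, so there is $x\in C$ with $\Phi(x,\cdot)\ge-\varepsilon/2$ on $C$. Given $z\in C$, separate strictly the compact set $[x,z]\times\{-\varepsilon\}$ from the epigraph of $\Phi(x,\cdot)$. The hyperplane is not vertical, because the epigraph contains $(x,0)$. We obtain a continuous affine function $a\le\Phi(x,\cdot)$ with $a\ge-\varepsilon$ on $[x,z]$. Its slope $u$ satisfies $F_A(x,u)\le h_\Phi(x,u)\le\langle x,u\rangle+\varepsilon$ and $\langle z-x,u\rangle=a(z)-a(x)\ge-\varepsilon$. ■

**Corollary 3.5** (i) *For $f\in\Gamma(X)$, the operator $\partial f$ is admissible at each point of $\mathrm{dom}f$.*

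(ii) *Let $V$ be a reflexive Banach space continuously embedded in $X$. Let $f:V\to\mathbf R$ be continuous and convex, with $f(v)/\|v\|_V\to\infty$ as $\|v\|_V\to\infty$. Let $M:V\rightrightarrows V^*$ be maximal monotone with domain $V$. Then the operator given by*
$$Ax=\{u\in X^*:u|_V\in\partial f(x)+Mx\}\ \text{ for }x\in V,\qquad Ax=\emptyset\ \text{ otherwise},$$
*is maximal monotone and admissible at each point of $V$.*

**Proof:** For (i), take $\Phi(x,z)=f(z)-f(x)$. Solvability holds because $f$ is bounded below on bounded sets.

For (ii), by [Sv] there is $g\in\Gamma(V\times V^*)$ with $g^*(u,x)=g(x,u)$ which majorizes the pairing and equals it exactly on $\mathrm{Gr}(M)$. Put $\Psi(x,z)=\sup_{u\in V^*}\{\langle z,u\rangle-g(x,u)\}$. The definition and the Fenchel–Young inequality give
$$\langle z-x,x^*\rangle\le\Psi(x,z)\le\langle z-x,z^*\rangle\qquad(x^*\in Mx,\ z^*\in Mz).$$
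As $M$ is locally bounded [Ro1], the concave-convex function $\Psi$ is finite and separately continuous on $V\times V$. The conjugate of $-\Psi(\cdot,z)$ is $g^*(\cdot,z)=g(z,\cdot)$, whence $-\Psi(x,z)=\Psi(z,x)$. Also $\partial\Psi(x,\cdot)(x)=Mx$.

For $x\in V$, put $\Phi(x,z)=f(z)-f(x)+\Psi(x,z)$ if $z\in V$, and $\Phi(x,z)=+\infty$ otherwise. The sublevel sets of $\Phi(x,\cdot)$ are weakly compact in $V$, hence closed in $X$. So $\Phi$ is a form with domain $V$, and $A_\Phi=A$. Let $C$ be a nonempty convex subset of such a sublevel set, and $\overline C$ its closure in $V$. Then $\Phi$ is solvable on the weakly compact set $\overline C$. The function $x\mapsto\inf_{z\in\overline C}\Phi(x,z)$ is finite, concave and upper semicontinuous on $V$, hence continuous. So $\Phi$ is solvable on $C$, and Proposition 3.4 applies. ■

In (ii) one may take $X=L^1(U)$ and $V=W_0^{1,r}(U)$, with $U\subset\mathbf R^d$ bounded and open and $1<r<\infty$. This covers $-\Delta_r$ plus any everywhere defined maximal monotone operator on $V$, potential or not.

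## 4 Extended sum of admissible operators

For $i=1,\dots,n$, let $X_i$ be a Banach space, $A_i:X_i\rightrightarrows X_i^*$ a maximal monotone operator and $L_i:X\to X_i$ a bounded linear map. Combining the extended sum of [RT] with the extended composition (see [GLR]), we consider
$$Tx=\bigcap_{\varepsilon>0}\overline{\sum_{i=1}^nL_i^*A_i^\varepsilon L_ix}^{\,w^*}.\tag{4.1}$$
The notation $L^*AL\underset{ext}{+}B$ is always meant in this sense, so it is $A$ that is enlarged. Put
$$Q=\bigcap_iL_i^{-1}(Q_{A_i}),\qquad K_i(x,z)=K_{A_i}(L_ix,L_iz),\qquad K=\sum_{i=1}^nK_i\ \text{ on }Q\times X.$$
If $Q$ is empty, so is the graph of $T$. Otherwise $K$ is a saddle function on $Q$, and $h=h_K$ majorizes the pairing because $K(x,x)\le0$.

The next lemma uses the partial infimal convolution (cf. [Pe]) in the manner of [HUPh]. For sums of two operators, its monotonicity assertion is due to [GLR].

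**Lemma 4.1** *Let $Q\ne\emptyset$. For $x\in X$ and $\varepsilon>0$,*
$$\{x^*:h(x,x^*)<\langle x,x^*\rangle+\varepsilon\}\subset\overline{\sum L_i^*A_i^\varepsilon L_ix}^{\,w^*}\subset\{x^*:h(x,x^*)\le\langle x,x^*\rangle+n\varepsilon\}.$$
*Hence $\mathrm{Gr}(T)$ is the set where $h$ equals the pairing, and $T$ is monotone.*

**Proof:** We may assume $x\in Q$. The second inclusion follows from the definition of the $K_i$ and the $w^*$-lower semicontinuity of $h(x,\cdot)$.

The convex function
$$H(x^*)=\inf\Big\{\sum F_{A_i}(L_ix,u_i):\sum L_i^*u_i=x^*\Big\}$$
majorizes $\langle x,\cdot\rangle$, and its conjugate on $X$ is $K(x,\cdot)$. So its $w^*$-lower semicontinuous hull is $h(x,\cdot)$. The first set in the statement thus lies in the $w^*$-closure of $\{H<\langle x,\cdot\rangle+\varepsilon\}$. The latter set is contained in $\sum L_i^*A_i^\varepsilon L_ix$, since each $F_{A_i}$ majorizes the pairing.

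Monotonicity follows by evaluating the convex function $h$ at the midpoint of two points of $\mathrm{Gr}(T)$. ■

We can now prove the main result.

**Theorem 4.2** *Let $X,X_1,\dots,X_n$ be arbitrary Banach spaces. Suppose that, for some $p\in X$, each $A_i$ is admissible at $L_ip$. Then the operator $T$ in (4.1) is maximal monotone of type (D). If $X_1=X$ and $L_1$ is the identity, then $A_1$ need only be weakly admissible at $p$.*

**Proof:** After a translation, $p=0$. By (S), $0\in Q$. Let $\bar h$ be the norm lower semicontinuous hull of $h$. It is proper and convex, it majorizes the pairing, and $\bar h^*=h^*$. By Theorem 2.1 and Lemma 4.1, it suffices to show that $\bar h$ equals the pairing only on $\mathrm{Gr}(T)$ and that $h$ satisfies (2.1).

*Step 1: if $\bar h(x,x^*)=\langle x,x^*\rangle$, then $x^*\in Tx$.*

Choose $(x_k,x_k^*)\to(x,x^*)$ in norm and $\varepsilon_k\to0$ with $h(x_k,x_k^*)<\langle x_k,x_k^*\rangle+\varepsilon_k$. Fix $z\in X$. By Lemma 4.1 there are $u_{i,k}\in A_i^{\varepsilon_k}L_ix_k$ such that $\sum_iL_i^*u_{i,k}$ and $x_k^*$ differ by at most $1/k$ on the vectors $x_k$, $x_k-x$ and $x_k-z$. Thus
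$$\sum_i\langle L_i(x_k-y),u_{i,k}\rangle\to\langle x-y,x^*\rangle\quad\text{for }y\in\{0,x,z\}.\tag{4.2}$$
For $y=0$, each summand is bounded below by Lemma 3.1(ii), since $0\in Q$. Hence each is also bounded above. For $y=x$, each summand has nonnegative lower limit by (3.2) and the sum tends to $0$, so each summand tends to $0$.

We may therefore apply (P) to every $A_i$. Evaluated at $L_ix$, it gives $K_i(x,x)=0$, so $x\in Q$. Evaluated at $L_iz$, together with (4.2), it gives $\langle z-x,x^*\rangle\le K(x,z)$. As $z$ was arbitrary, $h(x,x^*)\le\langle x,x^*\rangle$, and $x^*\in Tx$.

*Step 2: $h$ satisfies (2.1).*

Suppose not, and take $\delta,j,W(x)$ from Lemma 2.4. Put $W_0=W(0)$ and $K_{n+1}(x,z)=j(z)-j(x)$. On the bounded set $W_0$, the functions $K_i(0,\cdot)$, $i\le n+1$, are bounded below and their sum is at most $-\delta$. So each is bounded above there. Consequently $L_i(\theta W_0)$ is $0$-moderate for $A_i$ whenever $0<\theta<1$ and $i\le n$. In particular $\theta W_0\subset Q$.

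By Lemma 3.1(i) with $z=0$ and $t=1/2$, there is $b\ge0$ such that
$$\langle L_ix,u\rangle\ge-b\qquad(i\le n,\ x\in[0,1]W_0,\ u\in A_i^1L_ix).$$
Increase $b$ so that also $j(0)-j(y)\le b$ for $y\in W_0$. Put $\eta=\delta/(3n+3)$, and fix $\theta,\varepsilon\in(0,1)$ with
$$\frac{2\varepsilon+(1-\theta)b}{\theta}\le\eta.$$

Call a nonempty family of nonempty $\sigma$-convex subsets of $W_0$ a *base* if it is stable under finite intersections. The finite intersections of the sets $W_0\cap W(x)$, $x\in Q$, form a base $\mathcal F_0$ of closed sets. Given a base $\mathcal F_{i-1}$, where $1\le i\le n+1$, define
$$\varphi_i(x)=\inf_{W\in\mathcal F_{i-1}}\ \sup_{z\in W}\big(-K_i(x,z)\big)\quad(x\in Q),\qquad Y_i=\{y\in W_0:\varphi_i(\theta y)\le\eta\}.$$
The function $\varphi_i$ is convex, being the infimum of a downward directed family of convex functions. We prove two claims, which show that $\mathcal F_i=\{W\cap Y_i:W\in\mathcal F_{i-1}\}$ is again a base.

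*(a) $Y_i$ meets each $W\in\mathcal F_{i-1}$.*

Let $i\le n$ and apply (S) to $L_i(\theta W)$. If $i=1$ and $L_1$ is the identity, this set is closed, so weak admissibility is enough. We get $x=\theta y$ with $y\in W$ such that, for each $z\in W$, some $u\in A_i^\varepsilon L_ix$ satisfies $\langle L_i(\theta z-x),u\rangle\ge-\varepsilon$. Then
$$K_i(x,z)\ge\langle L_i(z-x),u\rangle-\varepsilon=\frac1\theta\langle L_i(\theta z-x),u\rangle+\frac{1-\theta}\theta\langle L_ix,u\rangle-\varepsilon\ge-\eta.$$
Thus $y\in Y_i$. For $i=n+1$, choose $y\in W$ with $j(y)\le\inf_Wj+\varepsilon$. Convexity gives $j(\theta y)\le j(y)+(1-\theta)b\le\inf_Wj+\eta$, so $y\in Y_{n+1}$.

*(b) $Y_i$ is $\sigma$-convex.*

The set $Y_{n+1}$ is bounded, closed and convex, so let $i\le n$. Take $y_l\in Y_i$ and $t\in\Delta$. Since $Y_i$ is convex, we may discard zero weights and assume that all $t_l$ are positive. The map $\pi(s)=\theta\sum s_ly_l$ is continuous and affine from $\Delta$ into $\theta W_0\subset Q$. Therefore $\Delta$ is the union of the sets
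$$\Delta_m=\{s\in\Delta:F_{A_i}(L_i\pi(s),u)\le m\text{ for some }u\text{ with }\|u\|\le m\},\qquad m\in\mathbf N.$$
They are closed, by the $w^*$-compactness of balls and the lower semicontinuity of $F_{A_i}$. By Baire's theorem, one of them has nonempty interior in $\Delta$. So there are $m$, a finitely supported $s^0\in\Delta$ and $\rho\in(0,1)$ with $(1-\rho)s^0+\rho\Delta\subset\Delta_m$. For $s\in\Delta_m$ we have $K_i(\pi(s),z)\ge-m\|L_iz\|-m$. Hence $\varphi_i\circ\pi$ is bounded above on $\Delta_m$, say by $c$.

Write $t=t^N+\tau_Nr^N$, where $t^N$ is the truncation of $t$ to its first $N$ coordinates, $\tau_N=\sum_{l>N}t_l$ and $r^N\in\Delta$. All $t_l$ are positive, $s^0$ has finite support and $\tau_N\to0$. So for large $N$ the vector $t^N-\tau_N\rho^{-1}(1-\rho)s^0$ is nonnegative, with total mass $1-\tau_N/\rho>0$. Consequently
$$t=\frac{\tau_N}\rho\big((1-\rho)s^0+\rho r^N\big)+\Big(1-\frac{\tau_N}\rho\Big)s^N$$
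with $s^N\in\Delta$ finitely supported. By convexity, $\varphi_i(\pi(s^N))\le\eta$ and
$$\varphi_i(\pi(t))\le\frac{\tau_N}\rho\,c+\Big(1-\frac{\tau_N}\rho\Big)\eta.$$
Letting $N\to\infty$ gives $\sum t_ly_l\in Y_i$, and (b) is proved.

The bases $\mathcal F_0,\dots,\mathcal F_{n+1}$ are now defined. Take $y$ in a member of $\mathcal F_{n+1}$ and put $x=\theta y\in Q$. Since $y$ lies in every $Y_i$, there are $W_i\in\mathcal F_{i-1}$ with $K_i(x,\cdot)\ge-2\eta$ on $W_i$, for $1\le i\le n+1$. Each of the sets $W_1,\dots,W_{n+1},W(x)$ contains a member of $\mathcal F_{n+1}$, so they have a common point $z$. For this point
$$-\delta\ge\sum_{i=1}^{n+1}K_i(x,z)\ge-2(n+1)\eta=-\frac{2\delta}3,$$
a contradiction. ■

For operators given by forms, the sum can be identified explicitly.

**Corollary 4.3** *Let $\Phi_i$ be forms on $X_i$, with domains $D_i$, which satisfy the hypothesis of Proposition 3.4 on $\sigma$-convex sets. Assume that $D=\bigcap L_i^{-1}(D_i)\ne\emptyset$, and put $\Phi(x,z)=\sum\Phi_i(L_ix,L_iz)$ for $x\in D$. Then $A_\Phi$ is maximal monotone of type (D), and for every $x\in X$*
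$$A_\Phi x=\bigcap_{\varepsilon>0}\overline{\sum L_i^*A_{\Phi_i}^\varepsilon L_ix}^{\,w^*}.$$

**Proof:** Let $T$ be the operator on the right, to which Theorem 4.2 applies. Since $K\ge\Phi$ on $D\times X$, Lemma 4.1 gives $A_\Phi\subset T$.

Conversely, let $x^*\in Tx$ and $z\in D$. Choose $u_{i,k}\in A_{\Phi_i}^{1/k}L_ix$ with $\sum_i\langle L_i(x-z),u_{i,k}\rangle\to\langle x-z,x^*\rangle$. Lemma 3.1(ii) and Proposition 3.4 give $\Phi(z,x)\le\langle x-z,x^*\rangle$. Thus $x\in D$ and $\langle z-x,x^*\rangle\le\Phi(x,z)$, so $x^*\in A_\Phi x$. ■

For two identity maps and the forms $f(z)-f(x)$ and $g(z)-g(x)$, this is [RT, Theorem 4.4]. The corollary applies equally to any finite mixture of subdifferentials and operators from Corollary 3.5(ii), with different spaces $V$, provided the domains of their forms have a common point.

To prove the converse of Theorem 4.2 we need to read off information on $A$ from an extended sum.

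**Lemma 4.4** *Let $A$ be maximal monotone on $X$, let $L:Y\to X$ be a bounded linear map from a Banach space $Y$, and let $g\in\Gamma(Y)$ have closed domain. If $y^*\in(L^*AL\underset{ext}{+}\partial g)y$, then $y\in\mathrm{dom}\,g$. Moreover, for all $v\in\mathrm{dom}\,g$ and $\varepsilon>0$ there is $u\in A^\varepsilon Ly$ with*
$$\langle v-y,y^*\rangle\le\langle L(v-y),u\rangle+g(v)-g(y)+\varepsilon.$$
*In particular, $K_A(Ly,Ly)=0$ and $\langle v-y,y^*\rangle\le K_A(Ly,Lv)+g(v)-g(y)$.*

**Proof:** Let $v\in\mathrm{dom}\,g$. Choose $u_k\in A^{1/k}Ly$ and $w_k\in(\partial g)^{1/k}y$ with $\langle v-y,L^*u_k+w_k\rangle\to\langle v-y,y^*\rangle$. By (3.1) and Lemma 3.1(i), $v+t(y-v)\in\mathrm{dom}\,g$ for $0<t<1$. Hence $y\in\mathrm{dom}\,g$. By (3.1) and Lemma 3.1(ii), $\limsup\langle v-y,w_k\rangle\le g(v)-g(y)$. Take $u=u_k$ with $k$ large. ■

**Theorem 4.5** *Let $A$ be a maximal monotone operator on a Banach space $X$, and let $p\in X$.*

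(i) *$A$ is weakly admissible at $p$ if and only if $A\underset{ext}{+}\partial g$ is maximal monotone of type (D) for every $g\in\Gamma(X)$ with $\mathrm{dom}\,g\cap\Omega_A(p)\ne\emptyset$.*

(ii) *$A$ is admissible at $p$ if and only if $L^*AL\underset{ext}{+}\partial g$ is maximal monotone of type (D) for every Banach space $Y$, every bounded linear $L:Y\to X$ and every $g\in\Gamma(Y)$ with $L(\mathrm{dom}\,g)\cap\Omega_A(p)\ne\emptyset$.*

**Proof:** Both "only if" parts follow from Proposition 3.3, Corollary 3.5(i) and Theorem 4.2. We prove the "if" parts together.

*Proof of (P).* Let $(x_k,u_k)$ and $x$ be as in (P), with $\langle x_k-p,u_k\rangle\le c$ for all $k$. Let $z\in X$, and let $\mu$ be a real number smaller than $\limsup\langle z-x_k,u_k\rangle$. We must show that $\mu\le K_A(x,z)$. Passing to a subsequence, we may assume $\langle x_k-z,u_k\rangle\le-\mu$ for all $k$. Define
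$$g(y)=\min\Big\{t_1c-t_3\mu:\ t_1,t_2,t_3\ge0,\ \sum t_l=1,\ t_1p+t_2x+t_3z=y\Big\},$$
with $\min\emptyset=+\infty$. Then $g\in\Gamma(X)$, its domain is compact and contains $p$, and $g(x)\le0$, $g(z)\le-\mu$. For $y\in\mathrm{dom}\,g$, Lemma 3.1(ii) gives
$$K_A(y,x)\le\limsup\langle x_k-y,u_k\rangle\le g(y).\tag{4.3}$$

Let $T=A\underset{ext}{+}\partial g$. For $(y,y^*)\in\mathrm{Gr}(T)$, Lemma 4.4 and (4.3) yield
$$\langle x-y,y^*\rangle\le K_A(y,x)+g(x)-g(y)\le0.$$
So $(x,0)$ is monotonically related to $\mathrm{Gr}(T)$, and $0\in Tx$ by maximality. Now Lemma 4.4 gives $K_A(x,x)=0$, so that $g(x)\ge0$ by (4.3). It also gives $0\le K_A(x,z)+g(z)-g(x)\le K_A(x,z)-\mu$.

*Proof of (S).* Let $C$ be nonempty, $p$-moderate and $\sigma$-convex. In case (i), $C$ is closed, and we take $Y=X$, $L$ the identity and $E=C$. In case (ii) we take
$$Y=\ell^1(C),\qquad Lt=\sum_{z\in C}t_zz,\qquad E=\Big\{t\in Y:t\ge0,\ \sum_{z\in C}t_z=1\Big\}.$$
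In both cases $E$ is bounded, closed and convex, and $L(E)=C\subset\Omega_A(p)$. So $T=L^*AL\underset{ext}{+}\partial\iota_E$ is maximal monotone of type (D), and its domain lies in $E$ by Lemma 4.4. Given $\varepsilon>0$, Remark 2.2 provides $(y,y^*)\in\mathrm{Gr}(T)$ with $\|y^*\|\operatorname{diam}E\le\varepsilon/2$. By Lemma 4.4, applied with $\varepsilon/2$, the point $x=Ly$ has the property required in (S). ■

This characterization shows that the operation can be iterated.

**Corollary 4.6** *If each $A_i$ is admissible at $L_ip$, then the operator $T$ in (4.1) is admissible at $p$. The extended sum is associative on the class of operators on $X$ which are admissible at $p$.*

**Proof:** The minimality of the Fitzpatrick function gives $F_T\le\bar h\le h$. Hence $K_T\ge K$ on $Q\times X$, and so $L_i(\Omega_T(p))\subset\Omega_{A_i}(L_ip)$. Lemma 4.1 also gives $\sum L_i^*A_i^\varepsilon L_ix\subset T^{n\varepsilon}x$.

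Let $L:Y\to X$ be bounded and linear, and let $B$ be an operator on $Y$ admissible at a point $q$ with $Lq\in\Omega_T(p)$. By the last inclusion, the monotone operator $L^*TL\underset{ext}{+}B$ contains the operator (4.1) formed from $A_1,\dots,A_n,B$ and the maps $L_1L,\dots,L_nL,I$. The latter is maximal monotone of type (D), by Proposition 3.3 and Theorem 4.2. So the two operators coincide.

Taking $B=\partial g$, we see from Theorem 4.5(ii) that $T$ is admissible at $p$. Taking identity maps and $n=2$, we see that both ways of bracketing three operators give their three-term sum (4.1). ■

**Remark 4.7** A maximal monotone operator $A$ of type (D) is admissible at each $p\in\mathrm{int}\,\mathrm{Dom}(A)$. For $t\ge0$ we have $F_A(p,u+tw)\le F_A(p,u)+t\sup_{\mathrm{Dom}(A)}w$. By separation, $K_A(p,\cdot)=+\infty$ outside $\overline{\mathrm{co}}\,\mathrm{Dom}(A)$. The interior of $\mathrm{Dom}(A)$ is convex and dense in $\mathrm{Dom}(A)$ [Ro1], so it contains $\Omega_A(p)$.

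For $L$ and $g$ as in Theorem 4.5(ii), the density of $\mathrm{Dom}(\partial g)$ in $\mathrm{dom}\,g$ then gives $0\in\mathrm{int}\big(\mathrm{Dom}(A)-L(\mathrm{Dom}(\partial g))\big)$. Under this condition the pointwise sum $L^*AL+\partial g$ is maximal monotone of type (D), by [VZ, Theorem 16] and Theorem 2.1. It therefore equals the extended sum, which is monotone and contains it.

We finish with an example built on the skew operator of Gossez [Go2]. It separates the two notions of admissibility, and shows that (P) and type (D) together do not suffice in Theorem 4.2.

**Example 4.8** Write $|x|=\sum x_l$, and let $D=\{x\in\ell^2:x\ge0,\ |x|\le1\}$. For $x,z\in D$ put
$$\Phi(x,z)=\sum_{l<m}(x_mz_l-x_lz_m)+|z|-|x|=\sum_l\Big(1+\sum_{m>l}x_m-\sum_{m<l}x_m\Big)z_l-|x|,$$
and put $\Phi(x,z)=+\infty$ for $z\notin D$. The coefficients of the $z_l$ lie in $[0,2]$, so $\Phi(x,\cdot)$ is lower semicontinuous on $\ell^2$ and $\Phi$ is a form. As $D$ is weakly compact, Proposition 3.4 shows that $A=A_\Phi$ is maximal monotone and weakly admissible at every point of $D$.

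Let $(e_m)$ be the unit vectors. For $0\le t\le1$, the second expression for $\Phi$ shows that
$$w_{t,m}=(1+t)\sum_{l<m}e_l+e_m\in A(te_m).$$
Lemma 3.1(ii) gives $K_A(0,e_m)\le\langle e_m,w_{1,m}\rangle=1$. So $K_A(0,\cdot)\le1$ on $\Delta$, and the $\sigma$-convex set $\frac12\Delta\subset\ell^2$ is $0$-moderate. For $x\in\frac12\Delta$,
$$\sup_{u\in A^\varepsilon x}\langle\tfrac12e_m-x,u\rangle\le\langle\tfrac12e_m-x,w_{1/2,m}\rangle+\varepsilon\longrightarrow-\tfrac14+\varepsilon\qquad(m\to\infty).$$
Thus (S) fails for $\varepsilon<1/8$, and $A$ is not admissible at $0$.

Now define $\tilde A(y,x)=\{0\}\times Ax$ on $\ell^1\times\ell^2$. It is maximal monotone of type (D), by Theorem 2.1 applied to $\iota_{\{0\}}(y^*)+h_\Phi(x,u)$. Its enlargements are $\{0\}\times A^\varepsilon x$, so it satisfies (P) at every point of $\ell^1\times D$. The set $C=\{(x,x):x\in\frac12\Delta\}$ is closed, convex and $0$-moderate, and it meets $\mathrm{Dom}(\tilde A)$. Yet (S) fails on $C$. By the proof of Theorem 4.5, $\tilde A\underset{ext}{+}\partial\iota_C$ cannot be both maximal monotone and of type (D).

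We do not know whether, in an arbitrary Banach space, the conclusion of Theorem 4.2 holds for the extended sum of two operators which are both only weakly admissible at a common point.

## References

[BGM] O. Bueno, Y. García and M. Marques Alves, Lower limits of type (D) monotone operators in general Banach spaces, arXiv:1412.6195.

[Bo] R.I. Boţ, Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906.

[Br] H. Brezis, Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Annales de l'Institut Fourier*, **18**(1968), 115–175.

[BuSv] R.S. Burachik and B.F. Svaiter, ε-Enlargements of maximal monotone operators in Banach spaces, *Set-Valued Analysis*, **7**(1999), 117–132.

[F] S. Fitzpatrick, Representing monotone operators by convex functions, *Proceedings of the Centre for Mathematical Analysis, Australian National University*, **20**(1988), 59–65.

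[FGH] K. Fan, I. Glicksberg and A.J. Hoffman, Systems of inequalities involving convex functions, *Proceedings of the American Mathematical Society*, **8**(1957), 617–622.

[Ga] Y. García, New properties of the variational sum of monotone operators, *Journal of Convex Analysis*, **16**(2009), 767–778.

[GLR] Y. García, M. Lassonde and J.P. Revalski, Extended sums and extended compositions of monotone operators, *Journal of Convex Analysis*, **13**(2006), 721–738.

[Go1] J.-P. Gossez, Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, *Journal of Mathematical Analysis and Applications*, **34**(1971), 371–395.

[Go2] J.-P. Gossez, On the range of a coercive maximal monotone operator in a nonreflexive Banach space, *Proceedings of the American Mathematical Society*, **35**(1972), 88–92.

[HUPh] J.-B. Hiriart-Urruty and R.R. Phelps, Subdifferential calculus using ε-subdifferentials, *Journal of Functional Analysis*, **118**(1993), 154–166.

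[J] G.J.O. Jameson, Convex series, *Proceedings of the Cambridge Philosophical Society*, **72**(1972), 37–47.

[Kr] E. Krauss, A representation of maximal monotone operators by saddle functions, *Revue Roumaine de Mathématiques Pures et Appliquées*, **30**(1985), 823–837.

[MS1] M. Marques Alves and B.F. Svaiter, Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces, *Journal of Convex Analysis*, **15**(2008), 693–706.

[MS2] M. Marques Alves and B.F. Svaiter, On Gossez type (D) maximal monotone operators, *Journal of Convex Analysis*, **17**(2010); arXiv:0903.5332.

[Pe] J.-P. Penot, The relevance of convex analysis for the study of monotonicity, *Nonlinear Analysis*, **58**(2004), 855–871.

[RT] J.P. Revalski and M. Théra, Enlargements and sums of monotone operators, *Nonlinear Analysis*, **48**(2002), 505–519.

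[Ro1] R.T. Rockafellar, Local boundedness of nonlinear monotone operators, *Michigan Mathematical Journal*, **16**(1969), 397–407.

[Ro2] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Transactions of the American Mathematical Society*, **149**(1970), 75–88.

[Sv] B.F. Svaiter, Fixed points in the family of convex representations of a maximal monotone operator, *Proceedings of the American Mathematical Society*, **131**(2003), 3851–3859.

[VZ] M.D. Voisei and C. Zălinescu, Strongly-representable monotone operators, *Journal of Convex Analysis*, **16**(2009); theorem numbering as in arXiv:0802.3640.

[Y] W. Yang, Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487.
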